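# Phase Locking in Repeated Spiral Scans of a Surface by a Nonholonomic Mobile Robot

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A robot that patrols a chimney, a tank, or a hull passes over the same surface many times. One may hope that later passes fall into the gaps left by earlier ones, so that every patch is eventually inspected. This paper examines whether that happens under the reactive scanning law of Matveev, Ovchinnikov, and Savkin [1, 2].

Coverage path planning is surveyed in [3, 4]. The law of [1] needs no map. It makes a 3D unicycle spiral up and down an unknown surface at a fixed horizontal distance and with a vertical speed $\eta$. By Lemma 4.1 of [1], one pass leaves gaps of size $O(\eta)$. How successive passes lie relative to each other is not studied there or, to our knowledge, elsewhere.

We call a speed *blind* if the robot converges to a closed path, so that some gaps are never filled. On a round pillar, only countably many small speeds are blind. We show that this behavior is exceptional. For $C^\infty$ surfaces that satisfy the feasibility assumptions of Section 3, and for small $\eta$, we prove the following.

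- At every speed that is not blind, the repeated passes are dense (Theorem 4.1).
- The share of blind speeds in $(0,\eta)$ is $C\eta+o(\eta)$ with an explicit $C$. This constant is positive unless a certain curvature quantity is constant along both the top and the bottom slice of the scanned range. If that quantity is constant along every slice, there is a similar formula of order $\eta^3$ (Theorem 5.1).
- The small blind speeds form a null set for every altitude range only on vertical cylinders and on surfaces of revolution about a vertical axis. Every other surface has a range with whole intervals of blind speeds (Theorem 5.2).

The closest geometric work is by Genin, Khesin, and Tabachnikov [5]. They prove a Poncelet theorem for null curves, that is, curves of constant slope, which oscillate between the tropics of an ellipsoid in Minkowski space. They also prove a rigidity result for the analogous map of a plane oval, later studied as the chess billiard [6]. Locking of reflected rays is known for internal waves [7] and for resonators with a moving wall [8]. In our setting the surface is arbitrary, the reversals occur at prescribed altitudes, and they are performed by the actual controller.

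The analysis draws on classical averaging and on the theory of circle maps. Arnold [9] and Herman [10] showed that the locked parameters have small measure near rotations. The first-order behavior at a single resonance is also known; see [11]. We need the exact leading term of the measure over all resonances together. We derive it in Lemma 5.3, using Herman's Schwarzian method [12].

Sections 2 and 3 describe the system and the assumptions. Section 4 reduces the closed loop to a circle map. Section 5 contains the main results, and Section 6 gives two examples.

## 2. Description of the System and Setup of the Problem

We use the model and the controller of [1]. The robot obeys
$$
\dot{\mathbf r}=v\vec\imath,\qquad \dot{\vec\imath}=\vec u,\qquad \langle\vec u,\vec\imath\rangle=0,\qquad \|\vec u\|\le\bar u,
$$
where $\|\vec\imath\|=1$. Let $\vec h$ be the vertical unit vector, $h$ the altitude, and $\psi$ the pitch angle, so that $\dot h=v\sin\psi$. The robot moves on one side of a surface $B$. Its horizontal distance to $B$ is $d$, and the horizontally nearest point of $B$ is $b_{\mathbf r}$.

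Put $\vec e_1=(\vec h-\vec\imath\sin\psi)/\cos\psi$ and $\vec e_2=\vec e_1\times\vec\imath$. The control law is
$$
\vec u=-\bar u_h\operatorname{sgn}(\dot h-\eta_c)\,\vec e_1+\bar u_d\operatorname{sgn}(S)\,\vec e_2,\qquad S=\dot d+\chi(d-d_0). \tag{2.1}
$$
Here $0<\bar u_h<\bar u$, $\bar u_d=\sqrt{\bar u^2-\bar u_h^2}$, and $\chi$ is a saturated linear function with positive slope.

The commanded rate $\eta_c$ is zero during an initial mode of finite duration and equals $\pm\eta$ afterwards. Given an altitude range $[h_-,h_+]$, it is switched to $-\eta$ when $h$ exceeds $h_+$, and to $+\eta$ when $h$ falls below $h_-$. Solutions are understood in Filippov's sense. All controller parameters except $\eta$ are fixed.

**Definition 2.1.** A *scanning motion* is a solution on $[0,\infty)$ such that $|\dot h(0)|\le\eta$, and $|d-d_0|+|\dot d|\to0$ as $t\to\infty$ through the times when $h\in[h_-,h_+]$. Its *trace* is the curve $b_{\mathbf r(t)}$.

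The repeated scans provided by Theorem 5.1 of [1] are scanning motions. Our proofs do not depend on that theorem.

*The problem is to determine for which surfaces and speeds the traces of scanning motions are dense in the scanned part of $B$.*

## 3. Assumptions, Notations, and the Phase Coordinate

Let $B$ span a compact interval $\mathcal H$ of altitudes. A *range* is any interval $[h_-,h_+]$ with $h_-<h_+$ in the interior of $\mathcal H$.

**Assumption 3.1.** The surface $B$ is compact and $C^\infty$, and each horizontal slice is one closed curve. Its unit normal, directed away from the robot, is
$$
N=\vec n\sin\theta+\vec h\cos\theta,\qquad 0<\theta<\pi,
$$
with a horizontal unit vector $\vec n$. For some $e_0>0$, the map $\mathbf r\mapsto(b_{\mathbf r},d)$ is a diffeomorphism from the set of robot positions with $|d-d_0|\le e_0$ onto $B\times[d_0-e_0,d_0+e_0]$.

The inverse map is $(b,d)\mapsto b-d\vec n$. We use the following notations:

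- $\Sigma=\{b-d_0\vec n: b\in B\}$ is the surface on which the robot should move;
- $T=\vec n\times\vec h$ is the unit tangent to a slice;
- $L(h)$ and $\kappa$ are the length and the signed curvature of a slice of $\Sigma$, with $dT/ds=\kappa\vec n$;
- $g=\kappa\cot\theta$, $m=1/\sin^2\theta$, and $R_h=v/\bar u_h$;
- $\operatorname{av}f=\int_0^1f\,dx$, $\tilde f=f-\operatorname{av}f$, and $\operatorname{osc}f=\max f-\min f$, for $f$ of period one in $x$.

The function $g$ is the relative rate at which neighboring steepest lines of $\Sigma$ spread apart with altitude.

**Assumption 3.2.** Everywhere on $\Sigma$, we have $\bar u_d>v|\kappa|+\bar u_h|\cot\theta|$.

Under the strict curvature condition $\bar u>v|\kappa|$ of [1], this holds for all small $\bar u_h$.

We parametrize $\Sigma$ as $X(x,h)$, $x\in\mathbb R/\mathbb Z$, with $X_x=L(h)T$. A shift of $x$ that depends on $h$ can add any function of $h$ to $\langle X_h,T\rangle$. We use this freedom to arrange $\operatorname{av}\langle X_h,T\rangle=0$. The resulting *phase* $x$ is unique up to an additive constant. Finally, we define periodic functions $\Psi(x,h)$ and $\Theta(x,h)$ by
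$$
\Psi_{xx}=L\tilde g,\qquad \Theta_{xx}=L\,\partial_h\tilde m,\qquad \operatorname{av}\Psi=\operatorname{av}\Theta=0.
$$

**Lemma 3.1.** *The following relation holds:*
$$
X_h=\vec h-\vec n\cot\theta-\Psi_xT. \tag{3.1}
$$

**Proof:** Every derivative of $\vec n$ is parallel to $T$, so $N$ is also normal to $\Sigma$. Hence $X_h=\vec h-\vec n\cot\theta+aT$ with $\operatorname{av}a=0$. Since $\vec n_x=-L\kappa T$, the $T$-component of $X_{xh}=X_{hx}$ reads $L'=Lg+a_x$. Thus $a_x=-L\tilde g$ and $a=-\Psi_x$. $\Box$

## 4. Reduction to a Circle Map and Blind Speeds

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and fix a range. There is $\eta_0>0$ such that for each $\eta\in(0,\eta_0)$, scanning motions exist and exactly one of the following claims is true.*

1. *The trace of every scanning motion accumulates at all points of $B$ within the range.*
2. *Every scanning motion converges to a periodic one, and the closure of its trace has zero area.*

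**Definition 4.1.** A speed $\eta\in(0,\eta_0)$ is *blind* if the second claim holds. The set of blind speeds is denoted by $\mathcal B$. Their *share* is $\sigma(\eta)=|\mathcal B\cap(0,\eta)|/\eta$, where $|\cdot|$ is the Lebesgue measure.

We identify circle diffeomorphisms with their lifts, and write $\rho(F)$ for the rotation number. The following standard facts are used [14, Ch. 11–12].

- The number $\rho(F)$ is continuous and nondecreasing in $F$, and lies between the extreme values of $F(y)-y$.
- It equals $p/q$ exactly when $F^q-p$ has a fixed point.
- If $F_1<F_2$ and one of the rotation numbers is irrational, then $\rho(F_1)<\rho(F_2)$.
- If $F$ is $C^2$ and $\rho(F)$ is irrational, every forward orbit is dense in the circle (Denjoy).

From now on, $\varepsilon=\eta/v$ and $\psi_*=\arcsin\varepsilon$. The proof of the theorem rests on a description of the closed loop after its transient.

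**Lemma 4.1.** *For small $\eta$, the following claims hold.*

1. *The altitude of a scanning motion is eventually periodic. It consists of legs between $h_-$ and $h_+$ with $\psi=\pm\psi_*$, joined by turns on which*
$$
\dot\psi=\mp\bar u_h,\qquad h=h_\pm\pm R_h(\cos\psi-\cos\psi_*). \tag{4.1}
$$
2. *The quantities $d-d_0$ and $\dot d$ decay exponentially. Up to an exponentially decaying error, the phase obeys, with a fixed sign,*
$$
L\dot x=\pm\sqrt{v^2-m\dot h^2}+\Psi_x\dot h. \tag{4.2}
$$
3. *Every solution of (4.2) with this periodic altitude and $d\equiv d_0$ gives a scanning motion. We call it steady.*

**Proof:** Write $\vec u=u_1\vec e_1+u_2\vec e_2$. Then $\dot\psi=u_1$, so $\psi$ moves to its commanded value at the rate $\bar u_h$ and stays there. In particular, $|\psi|\le\psi_*$, and each mode ends in finite time. While $\psi$ grows from $0$ to $\psi_*$, the robot climbs by $R_h(1-\cos\psi_*)$, which is less than $h_+-h_-$ for small $\eta$. So a full ascent ends with $\psi=\psi_*$, and the first claim follows.

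Put $e=d-d_0$. Differentiating $\mathbf r=X-e\vec n$ and using (3.1), we get
$$
v\vec\imath=\dot h\,\vec h-(\dot d+\dot h\cot\theta)\,\vec n+\big[L(1+e\kappa)\dot x-\Psi_x\dot h-e\langle\vec n_h,T\rangle\dot h\big]T. \tag{4.3}
$$
Hence $\dot d=-v\langle\vec\imath,\vec n\rangle-\dot h\cot\theta$, and $\ddot d$ is bounded while $|e|\le e_0$. As $|e|+|\dot d|+|\dot h|\to0$, the frame $(\vec\imath,\vec e_1,\vec e_2)$ approaches $(\pm T,\vec h,\pm\vec n)$. Differentiating $\dot d$ therefore gives
$$
\dot S=\mp vu_2-vu_1\cot\theta+v^2\kappa+o(1). \tag{4.4}
$$

A turn lasts $O(\eta)$. So for small $\eta$, a scanning motion eventually stays where the error in (4.4) is below half of the margin provided by Assumption 3.2, and the sign in (4.4) is then fixed. With the upper sign, $|S|$ decreases at a rate bounded away from zero whenever $S\ne0$. With the lower sign, it increases at such a rate, which is compatible with boundedness only if $S\equiv0$. In both cases $S\equiv0$ eventually, that is, $\dot e=-\chi(e)$. This gives the exponential decay. Taking norms in (4.3) gives (4.2).

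Conversely, along a steady motion, $u_1$ has the value prescribed by (2.1) on the turns and vanishes on the legs. Since $S\equiv0$, (4.4) gives $|u_2|<\bar u_d$. The two switching surfaces are transversal, so these controls belong to the Filippov set. $\Box$

Let $P$ be the map of the phase over one period of (4.2) with the plus sign, starting at the beginning of an upward leg. It is a smooth circle diffeomorphism.

**Proof of Theorem 4.1.** Consider a scanning motion with the plus sign. Its phases $x_k$ at the beginnings of the upward legs satisfy $x_{k+1}=P(x_k)+O(\lambda^k)$ for some $\lambda<1$. Time reversal interchanges the two signs in (4.2). So for the minus sign, the phases at the ends of the downward legs satisfy the same relation with $P^{-1}$, and the argument below is unchanged.

Let $\rho(P)$ be irrational. The limit set of $x_k$ modulo one is nonempty, closed, and forward invariant, so it is the whole circle. The steady upward legs fill the part of $\Sigma$ within the range. This gives the first claim.

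Let $\rho(P)=p/q$. Put $\mathcal P=P^q-p$ and $y_k=x_{kq}-kp$, so that $y_{k+1}=\mathcal P(y_k)+O(\lambda^k)$. Fix $\lambda_1\in(\lambda,1)$. For each $z$, monotonicity of $\mathcal P$ gives the following implications for all large $k$.

- If $\mathcal P(z)<z$, then $y_k\le z$ implies $y_{k+1}\le z$.
- If $\mathcal P(z)>z$, then $y_k\ge z$ implies $y_{k+1}\ge z$.
- If $\mathcal P(z)=z$ and $\mathcal P'(z)=1$, then $y_k\le z-\lambda_1^k$ implies $y_{k+1}\le z-\lambda_1^k(1+o(1))\le z-\lambda_1^{k+1}$.

Since $\mathcal P$ has a fixed point, there is a point of the first or the third type. The threshold on $k$ is the same for all its integer translates, so $y_k$ is bounded above. Symmetrically, it is bounded below. Points of the three types are dense, and none of them can lie strictly between $\liminf y_k$ and $\limsup y_k$.

Hence $y_k$ converges to a fixed point of $\mathcal P$, and the motion converges to a periodic steady motion. The closure of its trace is a countable union of rectifiable arcs, so it has zero area. $\Box$

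Thus *a speed is blind if and only if $\rho(P)$ is rational.*

## 5. The Share of Blind Speeds and the Surfaces Without Locking

For smooth functions $\Phi_\pm$ of period one and zero mean, put
$$
\Lambda=\sum_{p/q\in[0,2)}\operatorname{osc}\,\Pi_q\Big[\Phi_+\Big(\cdot+\frac p{2q}\Big)+\Phi_-\Big],\qquad \Pi_qf(y)=\frac1q\sum_{i=0}^{q-1}f\Big(y+\frac iq\Big). \tag{5.1}
$$
All fractions are in lowest terms. The operator $\Pi_q$ retains only the harmonics divisible by $q$, so the series converges.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and fix a range. Put*
$$
\nu=1,\qquad \Phi_\pm=\pm2\Psi(\cdot,h_\pm). \tag{5.2}
$$
*If $g$ is constant on every slice, one may instead put*
$$
\nu=3,\qquad \Phi_\pm=\Big(\pm\Theta+\frac{2R_h}{3L}\tilde m\Big)(\cdot,h_\pm). \tag{5.3}
$$
*In either case,*
$$
\sigma(\eta)=\frac{\Lambda}{2(\nu+1)}\Big(\frac\eta v\Big)^{\nu}+o(\eta^\nu)\qquad\text{as }\eta\to0. \tag{5.4}
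$$
*Moreover, $\Lambda>0$ unless $\Phi_+\equiv\Phi_-\equiv0$. If $\Lambda>0$, then $\mathcal B$ contains nondegenerate intervals that accumulate at zero.*

In particular, the share is of exact order $\eta$ if and only if $\kappa\cot\theta$ is nonconstant on at least one end slice.

**Theorem 5.2.** *Under Assumptions 3.1 and 3.2, the following claims are equivalent.*

1. *$B$ is a vertical cylinder over a closed curve or a surface of revolution about a vertical axis.*
2. *For every range, $\mathcal B\cap(0,\eta)$ is countable for small $\eta$.*
3. *For every range, $\mathcal B\cap(0,\eta)$ has empty interior for small $\eta$.*
4. *For every range, $\sigma(\eta)=o(\eta^3)$.*

*If $B$ is real-analytic up to its boundary and these claims fail, there are $\nu\in\{1,3\}$ and a finite set of altitudes with the following property. For every range whose ends avoid this set, $\sigma(\eta)/\eta^\nu$ has a positive finite limit.*

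We prepare the proofs with three lemmas.

### 5.1. Asymptotics of the Period Map

We write $O_*(\varepsilon^k)$ for a smooth function of $(y,\varepsilon)$, periodic in $y$, whose derivatives $\partial_y^i\partial_{1/\varepsilon}^{\,l}$ are $O(\varepsilon^k)$ for all $i\ge0$ and $l=0,1$. Put $A=\int_{h_-}^{h_+}dh/L$.

**Lemma 5.1.** *In either case of Theorem 5.1, $P$ is smoothly conjugate to*
$$
F(y)=y+\omega+\varepsilon^\nu\big[\Phi_+(y+\omega/2)+\Phi_-(y+\omega)\big]+O_*(\varepsilon^{\nu+1}), \tag{5.5}
$$
*where the remainder has zero mean and $\omega=2A/\varepsilon+O_*(\varepsilon)$.*

**Proof:** *The legs.* By (4.2), an upward leg obeys
$$
\varepsilon L\frac{dx}{dh}=f(x,h,\varepsilon):=\sqrt{1-\varepsilon^2m}+\varepsilon\Psi_x.
$$
A downward leg obeys the same equation with $-\varepsilon$ in place of $\varepsilon$. We choose $Y=x+\sum_{i=1}^4\varepsilon^iY_i(x,h)$ and $W=1+\sum_{i=1}^4\varepsilon^iW_i(h)$ so that
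$$
\varepsilon LY_h+fY_x=W+O(\varepsilon^5),\qquad \operatorname{av}Y_i=0.
$$
At order $\varepsilon^i$, this requires that $\partial_xY_i$ plus an already known function equal $W_i$. That determines $W_i$ and a periodic $Y_i$. In particular, $W_1=0$ and $Y_1=-\Psi$. If $\Psi\equiv0$, the next two orders give
$$
\partial_xY_2=\tilde m/2,\qquad \partial_xY_3=-L\,\partial_hY_2,\qquad\text{so that}\quad Y_3=-\Theta/2. \tag{5.6}
$$

The variable $y=Y(x,h,\varepsilon)$ obeys $dy/dh=W/(\varepsilon L)+\varepsilon^4E(y,h,\varepsilon)$ with a smooth $E$. Put $\varphi=\int_{h_-}^hW/(\varepsilon L)\,dh$. Then $z=y-\varphi$ obeys $dz/dh=\varepsilon^4E(z+\varphi,h,\varepsilon)$. Since $\partial_{1/\varepsilon}\varphi$ is bounded, the right-hand side is $O_*(\varepsilon^4)$. By the variational equations, the upward leg acts as
$$
y\mapsto y+A/\varepsilon+c(\varepsilon)+O_*(\varepsilon^4),
$$
where $c=O_*(\varepsilon)$ does not depend on $y$. The downward leg has the same form in the variable $Y(x,h,-\varepsilon)$.

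*The turns.* Let $\mathcal T_\pm$ be the maps of $x$ over the turns (4.1). There $dx/d\psi=\mp R_hf(x,h,\sin\psi)/L(h)$. Rescaling $\psi$ by $\psi_*$ shows that $\mathcal T_\pm$ is smooth in $(x,\varepsilon)$ up to $\varepsilon=0$. In the variables of the legs, the turns act as
$$
J_\pm=Y(\cdot,h_\pm,\mp\varepsilon)\circ\mathcal T_\pm\circ Y(\cdot,h_\pm,\pm\varepsilon)^{-1}.
$$
We claim that
$$
J_\pm(y)=y+\tau_\pm(\varepsilon)+\varepsilon^\nu\Phi_\pm(y)+O_*(\varepsilon^{\nu+1}), \tag{5.7}
$$
where $\tau_\pm$ is smooth and vanishes at zero. Since $J_\pm$ is smooth, it suffices to compute Taylor coefficients. Below, all coefficients are evaluated at $h_\pm$.

For $\nu=1$, (5.7) follows from $\mathcal T_\pm(x)=x+2R_h\varepsilon/L+O(\varepsilon^2)$ and $Y_1=-\Psi$.

For $\nu=3$, we have $f=1-\frac12m\sin^2\psi+O(\varepsilon^4)$ on a turn, and $\int_{-\psi_*}^{\psi_*}\sin^2\psi\,d\psi=\frac23\varepsilon^3+O(\varepsilon^5)$. Hence
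$$
\mathcal T_\pm(x)=x+\tau_\pm-\frac{R_h}{3L}\varepsilon^3\tilde m(x)+O(\varepsilon^4),\qquad \tau_\pm=\frac{2R_h\varepsilon}{L}+O(\varepsilon^3).
$$
By (5.6), the two changes of variable add
$$
\varepsilon^2\big[Y_2(\mathcal T_\pm x)-Y_2(x)\big]\mp2\varepsilon^3Y_3+O(\varepsilon^4)=\varepsilon^3\Big(\frac{R_h}{L}\tilde m\pm\Theta\Big)+O(\varepsilon^4).
$$
Together, these formulas give (5.7) with (5.3).

Let $F$ be the composition of the upward leg, $J_+$, the downward leg, and $J_-$. Putting $\omega=\operatorname{av}(F-\mathrm{id})$ yields (5.5). $\Box$

### 5.2. The Total Length of the Locking Intervals

Put $\Gamma(\alpha)=\inf_{p/q}q^3|\alpha-p/q|\le1/2$. The first claim of the next lemma follows Herman [12], and the second goes back to [10, 13]. We give the proof because we need the linear dependence on $1/\Gamma$.

**Lemma 5.2.**

1. *There are absolute constants $c_0,C_0>0$ with the following property. If $\rho(F)=\alpha$, $\Gamma(\alpha)>0$, and $s:=\|F'-1\|_{C^5}\le c_0\Gamma(\alpha)$, then $K\circ F=K+\alpha$ for a $C^1$ circle diffeomorphism $K$ with $|K'-1|\le C_0s/\Gamma(\alpha)$.*
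2. *Let $F_\omega$ be a smooth family. Suppose that at some parameter, $K\circ F_\omega=K+\alpha$ with a $C^1$ circle diffeomorphism $K$ and an irrational $\alpha$. At that parameter,*
$$
\frac{d\rho}{d\omega}=\int_0^1\frac{\partial_\omega F}{\partial_yF}\,(K')^2\,dy. \tag{5.8}
$$

**Proof:** Let $\mathcal SF=(\log F')''-\frac12[(\log F')']^2$ be the Schwarzian derivative. Then $\|\mathcal SF\|_{C^3}\le Cs$. Consider periodic functions $\ell$ of zero mean in the Sobolev space $W^{2,2}$, with the norm $\|\ell''\|_{L^2}$. Put
$$
H(z)=\frac{\int_0^ze^\ell}{\int_0^1e^\ell},\qquad V=(\mathcal SF\circ H)\,(H')^2.
$$
The space $W^{2,2}$ is a Banach algebra embedded in $C^1$. So on the unit ball, the map $\ell\mapsto V\in W^{2,2}$ is bounded by $Cs$ and is $Cs$-Lipschitz.

Since $|e^{2\pi ik\alpha}-1|\ge4\Gamma/k^2$ for $k\neq0$, the equation $w(z+\alpha)-w(z)=\tilde V(z)$ has a solution of zero mean with $\|w\|_{L^2}\le\|V''\|_{L^2}/\Gamma$. Define $\hat\ell$, also of zero mean, by
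$$
\hat\ell''=w+\tfrac12\big[(\ell')^2-\operatorname{av}\big((\ell')^2\big)\big].
$$
For a large $C_1$ and then a small $c_0$, the map $\ell\mapsto\hat\ell$ is a contraction of the ball of radius $C_1s/\Gamma$.

At its fixed point, $\mathcal SH=w+\text{const}$. The chain rule $\mathcal S(F\circ H)=V+\mathcal SH$ gives $\mathcal S(F\circ H)-\mathcal SH(\cdot+\alpha)=\operatorname{av}V$. With $\ell_1=\log(F\circ H)'$ and $\ell_2=\log H'(\cdot+\alpha)$, this reads
$$
\big[(\ell_1'-\ell_2')e^{-(\ell_1+\ell_2)/2}\big]'=(\operatorname{av}V)\,e^{-(\ell_1+\ell_2)/2}.
$$
Integration over a period gives $\operatorname{av}V=0$. So $\ell_1'-\ell_2'$ is a constant multiple of a positive function. It has zero mean and therefore vanishes. Both maps have degree one, so $F\circ H=H(\cdot+\alpha)+c$ for a constant $c$. Then $\rho(F-c)=\alpha=\rho(F)$, which forces $c=0$. The first claim holds with $K=H^{-1}$.

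For the second claim, put $H=K^{-1}$. Uniformly in $z$,
$$
K\circ F_{\omega+t}\circ H(z)=z+\alpha+t\phi(z)+o(t),\qquad \phi=\big(K'\,\partial_\omega F/\partial_yF\big)\circ H.
$$
Iterate this map $k$ times. As $t\to0$, the limit points of the difference quotient of $\rho$ lie between the extreme values of $k^{-1}\sum_{i<k}\phi(z+i\alpha)$. These averages tend uniformly to $\operatorname{av}\phi$, which is the right-hand side of (5.8). $\Box$

**Lemma 5.3.** *Let $I=[\sqrt2-1,\sqrt2+1]$, and consider the families*
$$
F_{j,\omega}(y)=y+\omega+\delta_jG_j(y,\omega),\qquad \omega\in[0,3],\quad 0<\delta_j\to0.
$$
*Let $G_j$ and $G$ be smooth, with period one and zero mean in $y$. Suppose that $G_j\to G$ uniformly together with all $y$-derivatives, and that $\partial_\omega G_j$ is uniformly bounded. Put $o_{p/q}=\operatorname{osc}\Pi_qG(\cdot,p/q)$.*

*Then for each $p/q\in I$, the interval $\{\omega:\rho(F_{j,\omega})=p/q\}$ has length $\delta_j(o_{p/q}+o(1))$. The total length $\mu_j$ of these intervals satisfies*
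$$
\mu_j/\delta_j\to\sum_{p/q\in I}o_{p/q}.
$$

**Proof:** We write $\delta=\delta_j$. For large $j$, we have $\partial_\omega F>0$ and $|\rho-\omega|\le C\delta$. Let $\Omega(\alpha)$ be the least parameter with rotation number $\alpha$. This function increases, is continuous at irrational points, and jumps at $p/q$ by the length of the corresponding interval. Therefore
$$
\mu_j\le\Omega(\sqrt2+1)-\Omega(\sqrt2-1)-\int_I\Omega'\,d\alpha.
$$

*Step 1: estimates for all resonances at once.* At $\alpha=\sqrt2\pm1$, Lemma 5.2 gives $K'=1+O(\delta)$. Hence $\alpha=\int_0^1(F(y)-y)K'\,dy=\Omega(\alpha)+O(\delta^2)$, and
$$
\mu_j\le\int_I(1-\Omega')\,d\alpha+O(\delta^2). \tag{5.9}
$$

If $\Gamma(\alpha)\ge C\delta$ with a large $C$, Lemma 5.2 gives $K'-1=O(\delta/\Gamma)$. This function has zero mean. So does the first-order term in
$$
\partial_\omega F/\partial_yF=1+\delta(\partial_\omega G_j-\partial_yG_j)+O(\delta^2).
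$$
By (5.8), $1/\Omega'(\alpha)=1+O(\delta^2/\Gamma^2)$. For the other $\alpha$, we use $\Omega'\ge0$. Thus almost everywhere on $I$,
$$
1-\Omega'(\alpha)\le\min\Big\{1,\frac{C\delta^2}{\Gamma(\alpha)^2}\Big\}\le\sum_{p/q}\min\Big\{1,\frac{C\delta^2}{q^6|\alpha-p/q|^2}\Big\}. \tag{5.10}
$$
The sum is over the fractions within distance one of $I$, and at most $5q$ of them have denominator $q$. The integral of one term over $\mathbb R$ is at most $C\delta/q^3$. Its integral over $|\alpha-p/q|\ge M\delta$ is at most $C\delta/(Mq^6)$.

*Step 2: one resonance.* Fix $p/q\in I$. Put $a=\Pi_qG(\cdot,p/q)$ and $\omega=p/q+\delta\xi$ with bounded $\xi$. The function $a-G(\cdot,p/q)$ has no harmonics divisible by $q$. So it equals $w(\cdot+p/q)-w$ for a smooth periodic $w$. Conjugation by $\mathrm{id}+\delta w$ turns $F$ into
$$
y\mapsto y+p/q+\delta\,[\xi+a(y)]+o(\delta),
$$
where the remainder is $o(\delta)$ in every $C^k$ norm. The $q$-th iterate is $y+p+q\delta[\xi+a(y)]+o(\delta)$. Hence the locking interval, in terms of $\xi$, converges to $[-\max a,-\min a]$. This proves the first claim. Summing over finitely many fractions also gives $\liminf\mu_j/\delta_j\ge\sum o_{p/q}$.

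For $\xi$ outside the limit interval, put
$$
Z(\xi)=\Big(\int_0^1\frac{dy}{\xi+a(y)}\Big)^{-1},\qquad K_\xi(y)=Z(\xi)\int_0^y\frac{dy'}{\xi+a(y')}.
$$
The map $K_\xi$ commutes with the shift by $1/q$. A further conjugation by $K_\xi$ therefore gives
$$
z\mapsto z+p/q+\delta Z(\xi)+o(\delta) \tag{5.11}
$$
in every $C^k$ norm, locally uniformly in $\xi$.

We have $Z'=\int_0^1(K_\xi')^2\,dy\ge1$. Also, $Z\to0$ at both ends of the limit interval, since $a$ is Lipschitz. Finally, $Z(\xi)-\xi\to0$ at infinity, since $\operatorname{av}a=0$. So $Z$ has a smooth inverse $\Xi$ on $\mathbb R\setminus\{0\}$, and
$$
1-\Xi'\ge0,\qquad \int_{\mathbb R}(1-\Xi')\,d\zeta=\operatorname{osc}a=o_{p/q}. \tag{5.12}
$$

Fix $t,M>0$. Let $\alpha=p/q+\delta\zeta$ with $|\zeta|\le M$ and $\Gamma(\alpha)\ge t\delta$. Then $|\zeta|\ge t/q^3$. By (5.11) and monotonicity, the parameter $\Omega(\alpha)$ corresponds to $\xi=\Xi(\zeta)+o(1)$. Lemma 5.2 applies to the map (5.11) with $s/\Gamma=o(1)$. Hence $F$ has a linearizing map with $K'=K_\xi'+o(1)$. By (5.8), uniformly over such $\alpha$,
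$$
\Omega'(\alpha)=\Xi'(\zeta)+o(1). \tag{5.13}
$$

*Step 3: summation.* Fix an integer $Q$ as well, and split the integral in (5.9) into three parts.

- The set where $\Gamma<t\delta$ has measure at most $\sum_q5q\cdot2t\delta/q^3$. It contributes at most $Ct\delta$.
- Outside this set, the windows $|\alpha-p/q|\le M\delta$ with $q\le Q$ contribute at most $\delta\big(\sum_{p/q\in I}o_{p/q}+o(1)\big)$, by (5.12) and (5.13). For large $j$, only windows with $p/q\in I$ meet $I$.
- The rest contributes at most $C\delta(M^{-1}+Q^{-1})$, by (5.10).

The constants $C$ do not depend on $t,M,Q$. It remains to let $j\to\infty$, and then $t\to0$ and $M,Q\to\infty$. $\Box$

### 5.3. Proofs of the Main Results

**Proof of Theorem 5.1.** By Lemma 5.1, $d\omega/d(1/\varepsilon)=2A+O(\varepsilon)$, so $\omega$ can serve as the parameter. For $\omega-2j\in[0,3]$, we have $\varepsilon=(A/j)(1+o(1))$. The maps $F-2j$, with the parameter $\omega-2j$, satisfy the hypotheses of Lemma 5.3 with
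$$
\delta_j=(A/j)^\nu,\qquad G(y,\omega)=\Phi_+(y+\omega/2)+\Phi_-(y+\omega).
$$
Since $G$ has period two in $\omega$, the sum in that lemma equals $\Lambda$.

On this parameter interval, $|d\varepsilon/d\omega|=(1+o(1))A/(2j^2)$. So the values of $\varepsilon$ with a rational rotation number in $I+2j$ have measure
$$
\tfrac12A^{\nu+1}j^{-\nu-2}\,(\Lambda+o(1)).
$$
Summation over $j\ge A/\varepsilon+O(1)$ gives $\varepsilon^{\nu+1}(\Lambda+o(1))/(2\nu+2)$. This is (5.4). If $\Lambda>0$, some $o_{p/q}$ is positive, and it yields a nondegenerate blind interval for every large $j$.

Suppose that $\Lambda=0$. The term $0/1$ of (5.1) gives $\Phi_++\Phi_-\equiv0$. For each $q\ge1$, the $q$-th Fourier coefficient in the term $1/q$ gives $-\hat\Phi_+(q)+\hat\Phi_-(q)=0$. Hence both functions vanish. $\Box$

**Proof of Theorem 5.2.** If claim 1 holds, then $g$ and $m$ depend only on $h$. So $\Psi\equiv0$, equation (4.2) does not involve $x$, and $P$ is the rotation by $\omega$. Since $\omega$ is strictly monotone in small $\varepsilon$, claim 2 follows. Claim 2 clearly implies claims 3 and 4.

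Suppose that claim 3 or 4 holds. By Theorem 5.1 with $\nu=1$, $\Psi$ vanishes at the ends of every range. So $\Psi\equiv0$, and $g$ is constant on every slice. The theorem now applies with $\nu=3$, and both functions (5.3) vanish for every range. Each interior altitude is the top of one range and the bottom of another. Adding the two resulting identities gives $\tilde m\equiv0$.

The slices are connected, so $\cot\theta=k(h)$ for a smooth function $k$. By (3.1), $X_h=\vec h-k\vec n$. Then $\partial_h(LT)=X_{hx}$ is parallel to $T$, so $T$ and $\vec n$ do not depend on $h$. For any $h_0$,
$$
X(x,h)=X(x,h_0)+(h-h_0)\vec h-\vec n(x)\int_{h_0}^hk.
$$
If $k\equiv0$, then $\Sigma$ is a vertical cylinder. Otherwise, choose $h_0$ with $k(h_0)\ne0$. On that slice, $\kappa=g/k$ is constant, so the slice is a circle. The last formula shows that all slices are circles with a common vertical axis. In both cases, $B=\{X+d_0\vec n\}$ is of the same type as $\Sigma$, which is claim 1.

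Finally, let $B$ be analytic and let claim 1 fail. The phase can be chosen analytic, so $\Psi$, $\Theta$, $L$, and $\tilde m$ are analytic. If $\Psi\not\equiv0$, take $\nu=1$. Otherwise $\tilde m\not\equiv0$ by the above, and we take $\nu=3$. In either case, one of the expressions for $\Phi_\pm$ is a nonzero analytic function of $(x,h)$. It vanishes identically on at most finitely many slices, and Theorem 5.1 completes the proof. $\Box$

Theorem 5.2 uses all ranges. For one prescribed range whose coefficient $\Lambda$ vanishes, we do not decide whether blind intervals exist.

## 6. Illustrative Examples

Both examples concern an outer scan, with the dimensions and $\bar u_h$ chosen so that Assumptions 3.1 and 3.2 hold.

### 6.1. A Leaning Tower

Let the slices of $B$ be equal circles whose centers lie on a line at an angle $\beta\in(0,\pi/2)$ to the vertical. Let $\varrho$ be their radius plus $d_0$. Then
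$$
X=(h\tan\beta+\varrho\cos2\pi x,\ \varrho\sin2\pi x,\ h),\qquad \Psi=-\frac{\tan\beta}{2\pi}\cos2\pi x.
$$
Only the term $1/1$ of (5.1) is nonzero, and $\Lambda=\operatorname{osc}(4\Psi)=4\tan\beta/\pi$. Theorem 5.1 gives the following.

**Proposition 6.1.** *For the leaning tower and every range,*
$$
\sigma(\eta)=\frac{\tan\beta}{\pi}\,\frac\eta v+o(\eta).
$$

The coefficient does not depend on the radius, the range, $d_0$, or the gains. For large $j$, the principal blind intervals surround the speeds $\eta_j$ with $\omega=2j+1$, at which one leg makes about $j+\frac12$ rounds. Their lengths are asymptotic to $4\varrho\,\eta_j^3\tan\beta/[v^2(h_+-h_-)]$.

At $\eta_j$, the map (5.5) equals $y-4\varepsilon\Psi(y)+O_*(\varepsilon^2)$ modulo one. It has exactly two fixed points, one attracting and one repelling. So for each direction of circulation, all steady motions except the repelling one converge to the same closed path and leave the same gaps.

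### 6.2. A Surface With a Cubic Share

Let the slices of $\Sigma$ be convex curves with the support function
$$
\mathsf p(\phi,h)=\varrho\,e^{h/l}+\varrho_1e^{-3h/l}\cos2\phi,
$$
where $l>0$ and $\varrho_1\ne0$ is small. The slices of $B$ have the support function $\mathsf p-d_0$.

**Proposition 6.2.** *For this surface and any range, $\sigma(\eta)/\eta^3$ has a positive finite limit for all admissible $\bar u_h$, with at most one exception.*

**Proof:** We have $1/\kappa=\mathsf p+\mathsf p_{\phi\phi}$ and $\cot\theta=\mathsf p_h=1/(l\kappa)$. Thus $g\equiv1/l$, which means that the slices evolve by the inverse curvature flow. So (5.3) applies. The positive function $\cot\theta$ is nonconstant on every slice, whence $\tilde m(\cdot,h_+)\not\equiv0$. Therefore $\Phi_+$ vanishes identically for at most one value of $R_h$. $\Box$

Thus both exponents in Theorem 5.2 occur, and $o(\eta^3)$ in its fourth claim cannot be replaced by $O(\eta^3)$.

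## References

[1] A. S. Matveev, K. S. Ovchinnikov, A. V. Savkin. Proofs of the technical results justifying an algorithm of reactive 3D navigation for a surface scan by a nonholonomic mobile robot. arXiv:1605.02577, 2016.

[2] A. S. Matveev, K. S. Ovchinnikov, A. V. Savkin. A method of reactive 3D navigation for a tight surface scan by a nonholonomic mobile robot. *Automatica* 75, 2017.

[3] E. Galceran, M. Carreras. A survey on coverage path planning for robotics. *Robotics and Autonomous Systems* 61, 2013.

[4] Z. Shen et al. Coverage path planning: classical foundations, recent advances, and future directions. arXiv:2607.10649, 2026.

[5] D. Genin, B. Khesin, S. Tabachnikov. Geodesics on an ellipsoid in Minkowski space. arXiv:0705.0188, 2007.

[6] A. Nogueira, S. Troubetzkoy. Chess billiards. arXiv:2007.14773, 2020.

[7] L. R. M. Maas, F.-P. A. Lam. Geometric focusing of internal waves. *J. Fluid Mech.* 300, 1995.

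[8] R. de la Llave, N. P. Petrov. Theory of circle maps and the problem of one-dimensional optical resonator with a periodically moving wall. arXiv:physics/9810016, 1998.

[9] V. I. Arnold. Small denominators I: Mappings of the circle onto itself. *Izv. Akad. Nauk SSSR Ser. Mat.* 25, 1961.

[10] M. R. Herman. Mesure de Lebesgue et nombre de rotation. In *Lecture Notes in Mathematics* 597, Springer, 1977.

[11] P. Glendinning. Scaling of the rotation number for perturbations of rational rotations. arXiv:2506.19508, 2025.

[12] M. R. Herman. Simple proofs of local conjugacy theorems for diffeomorphisms of the circle with almost every rotation number. *Bol. Soc. Brasil. Mat.* 16, 1985.

[13] P. Brunovský. Generic properties of the rotation number of one-parameter diffeomorphisms of the circle. *Czechoslovak Math. J.* 24, 1974.

[14] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press, 1995.
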